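# Sharp Rademacher Bounds for Distributionally Robust Learning with Heavy-Tailed Losses and Corrupted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust learning minimizes the largest expected loss over a divergence ball around the data distribution. For the Cressie–Read divergence of order $k$ and uniformly bounded losses, Zhou and Liu (2026) used Rademacher complexity to bound the excess risk by $O_P(n^{-1/(2k_*)})$, where $k_*=k/(k-1)$. We replace boundedness by a $q$-th moment condition, allow an adversary to corrupt a fraction $\tau$ of the sample, and determine the optimal rate. Suppose the truncated loss classes have normalized Rademacher complexity $\sqrt{d/m}$ on samples of size $m$. At a fixed radius and confidence level, a trimmed empirical minimizer then has excess risk of order
$$\sqrt{d/n}+\big(d\log(en/d)/n+\tau\big)^{1/k_*-1/q}.$$
The one exception is the $\chi^2$-divergence with bounded losses, where the logarithm is squared. For bounded, uncorrupted losses no trimming is needed. For $q\ne2$, our upper bound and our lower bound for proper learners match in complexity, confidence, radius and corruption level, up to constants depending only on $k$ and $q$.

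## 1 Introduction

A model with small average loss may fail on a rare subpopulation or after a modest change in the data distribution. Distributionally robust learning (DRL) guards against this by letting an adversary reweight the population. Given a distribution $P$ on $\mathcal Z$ and a class $\mathcal H$ of nonnegative loss functions, it minimizes
$$R_k(P,h):=\sup_{Q\ll P}\{\mathbb E_Q h: D_{f_k}(Q\|P)\le\rho\},\qquad f_k(t)=\frac{t^k-kt+k-1}{k(k-1)},\tag{1}$$
where $k>1$, $\rho>0$ and $D_f(Q\|P)=\mathbb E_Pf(dQ/dP)$. Throughout, $p:=k_*=k/(k-1)$. With $P_n$ the empirical distribution of an i.i.d. sample $Z_1,\dots,Z_n$, the usual estimator is
$$\hat h\in\operatorname*{argmin}_{h\in\mathcal H}R_k(P_n,h).\tag{2}$$

Duchi and Namkoong (2021) analyzed (2) through sup-norm covering numbers and left a Rademacher analysis open. Zhou and Liu (2026, Theorem 10) supplied one for bounded losses. Their bound is the $1/p$-th power of a Rademacher complexity plus a multiple of $(\log(2/\delta)/n)^{1/(2p)}$, with constants that diverge as $\rho\downarrow0$. Boundedness is a serious restriction here, because (1) puts the most weight on the largest losses. It already excludes least squares with Gaussian noise.

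**A scenario where the global complexity is not enough.** Let $P$ spread mass $x$ evenly over $2n$ points and put the rest on one further point. Let $\mathcal H$ consist of the indicators of all subsets of the $2n$ points. Its Rademacher complexity is at most $x/2$. The indicator of the unsampled points solves (2), and for fixed $\rho$ its excess risk is of order $x^{1/p}$ by Lemma 2 below. A better exponent therefore requires knowing how much complexity a small part of the sample can carry.

We measure this by the Rademacher complexity of subsamples. Our contributions are as follows.

- We prove an excess risk bound under a moment condition on each loss separately, with no envelope function and with adversarial corruption (Theorem 7).
- For bounded losses and the unchanged estimator (2), the rate $n^{-1/(2p)}$ becomes $n^{-1/2}$ for $k>2$, $n^{-1/2}\log n$ for $k=2$, and $(\log n/n)^{1/p}$ for $k<2$. The classical rate is recovered as $\rho\downarrow0$.
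- We prove that every term of the rate, including its logarithms, is necessary for learners that output a member of $\mathcal H$ (Theorem 10).

## 2 Preliminaries

We write $Ph=\mathbb E_Ph$ and $\|h\|_s=\|h\|_{L_s(P)}$, with $1/\infty=0$. The constants in $\lesssim$, $\asymp$ and $C$ depend only on $k$ and the moment order $q$. Classes are assumed pointwise separable, so that suprema are measurable, and minimizers are assumed to exist. Put
$$\kappa=(1+k(k-1)\rho)^{1/(k-1)}\asymp(1+\rho)^{p-1}.$$
A density $w=dQ/dP$ is feasible in (1) exactly when $\|w\|_k\le\kappa^{1/p}$. The risk is monotone, subadditive and positively homogeneous in $h$, and is at least $Ph$. Since $f_k(t)\gtrsim t^k$ for $t\ge2^{p-1}$, every feasible density satisfies
$$P\big[w^k\mathbb 1\{w>2^{p-1}\}\big]\lesssim\rho.\tag{3}$$

**Lemma 1** (Duchi and Namkoong 2021; Zhou and Liu 2026, Lemma 2). *For bounded $h$,*
$$R_k(P,h)=\inf_{\eta\in\mathbb R}\{\eta+\kappa^{1/p}\|(h-\eta)_+\|_p\}.$$

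**Lemma 2.** *Let $h\ge0$ belong to $L_p(P)$.*

*(a) $R_k(P,h)\le\kappa^{1/q}\|h\|_q$ for $q>p$.*

*(b) $R_k(P,h)\lesssim Ph+\rho^{1/k}\|h\|_p$.*

*(c) If all nonzero values of $h$ are at least $\gamma$, then $R_k(P,h)\gtrsim\min\{\gamma,\rho^{1/k}\|h\|_p\}$.*

*Proof.* Let $q'$ be conjugate to $q$. Interpolation between $L_1$ and $L_k$ gives $\|w\|_{q'}\le\|w\|_k^{p/q}\le\kappa^{1/q}$, which proves (a). Part (b) follows from (3) and Hölder's inequality.

For (c), assume $\|h\|_p>0$ and define $a$ by $(2a)^k=k(k-1)\rho$. Let $v=a(h/\|h\|_p)^{p-1}$ and $v'=v\mathbb 1\{v>1\}$, so that $\|v\|_k=a$. If $Pv'>1$, then $v'/Pv'$ is feasible and supported on $\{h\ge\gamma\}$. Otherwise $w=1+v'-Pv'$ is a density with $Pw^k\le1+(2a)^k$. It is feasible, so $R_k(P,h)\ge P[v'h]\ge a\|h\|_p-Ph$. Hence $2R_k(P,h)\ge a\|h\|_p$. □

**Subsample Rademacher complexity.** For independent signs $\varepsilon_i$ and $I\subseteq[n]$, let
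$$W_I=\mathbb E_\varepsilon\sup_{h\in\mathcal H}\sum_{i\in I}\varepsilon_ih(Z_i).$$
The empirical Rademacher complexity is $\hat{\mathcal R}_n(\mathcal H)=W_{[n]}/n$. We denote its mean by $\mathcal R_n$ and its supremum over all samples by $\bar{\mathcal R}_n$. Define
$$\hat{\mathcal S}_n(\mathcal H)=\max_{\emptyset\ne I\subseteq[n]}\frac{W_I}{\sqrt{n|I|}},\qquad\mathcal S_n(\mathcal H)=\mathbb E\,\hat{\mathcal S}_n(\mathcal H).$$

**Proposition 3.** *We have $\mathcal R_n\le\mathcal S_n\le2\bar{\mathcal R}_n$. For a $[0,M]$-valued class, also $\mathcal S_n\le\sqrt{M\mathcal R_n/2}$.*

*Proof.* For the first inequality take $I=[n]$. For the second we use the classical repetition argument. Repeat each point of $I$ exactly $l=\lfloor n/|I|\rfloor\ge n/(2|I|)$ times and pad to length $n$. A sum of $l$ signs is symmetric, and by Khintchine's inequality its mean absolute value is at least $\sqrt{l/2}$. Jensen's inequality gives $n\bar{\mathcal R}_n\ge\sqrt{l/2}\,W_I$. The last claim follows from $W_I\le\min\{W_{[n]},M|I|/2\}$ and Jensen's inequality. □

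## 3 Learning Guarantees for DRL

Section 3.1 states the assumptions and a deviation inequality for tail probabilities. Section 3.2 gives the excess risk bound, and §3.3 the matching lower bound. The proofs are in the Appendix.

### 3.1 A Localized Bound on Generalization Error

Write $\mathcal H\wedge u=\{\min(h,u):h\in\mathcal H\}$.

**Assumption 4.** For some $q\in(p,\infty]$ and $M>0$, every $h\in\mathcal H$ satisfies $\|h\|_q\le M$.

**Assumption 5.** The number $r\in[n^{-1/2},1]$ satisfies $\mathcal S_n(\mathcal H\wedge u)\le ru$ for all $u\ge M$.

Assumption 5 always holds with $r=1$, so it only names the complexity. For $[0,M]$-valued losses one can take $r=\max\{n^{-1/2},\mathcal S_n(\mathcal H)/M\}$.

For $\delta\in(0,1)$ put
$$\zeta=\sqrt{\log(e/\delta)/n},\qquad\mu=(P+P_n)/2,\qquad\psi(\sigma)=\sqrt{\sigma\log(e/\sigma)}.$$
The function $\psi$ is increasing and concave on $[0,1]$.

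**Proposition 6.** *Let $\mathcal F$ be a $[0,1]$-valued class with $\mathcal S_n(\mathcal F)\le r$, where $r\ge n^{-1/2}$. With probability at least $1-\delta$, for all $h\in\mathcal F$ and $0\le x<y\le1$,*
$$\Big|\int_x^y(P_n-P)(h>u)\,du\Big|\le C\big(r\psi(\sigma)+(y-x)\zeta\sqrt\sigma\big),\qquad\sigma=\mu\big(h>x-\tfrac{y-x}2\big),$$
*where $C$ is universal.*

### 3.2 Excess Risk Bounds

The learner observes $\tilde Z_1,\dots,\tilde Z_n$, obtained from the sample by changing at most $\tau n$ points arbitrarily, where $\tau\in[0,1]$. Let $v(h)\in\mathbb R^n$ be the vector $(h(\tilde Z_i))_i$ with its $t$ largest entries replaced by zero. Let $\tilde R(h)$ be the risk (1) of $v(h)$ under the uniform distribution on $[n]$. We use
$$\tilde h\in\operatorname*{argmin}_{h\in\mathcal H}\tilde R(h),\qquad t=\min\{n,\lceil5n(\tau+\zeta^2)\rceil\}.\tag{4}$$
This is a variant of the DORO objective of Zhai et al. (2021). It requires no knowledge of $M$, $q$ or $r$.

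Let $\ell(x)=x\sqrt{\log(e/x)}$ for $0<x\le1$, and $\ell(x)=1$ for $x>1$. Set
$$\alpha=\frac1p-\frac1q,\qquad\beta=\ell(r)^2+\zeta^2+\tau,\qquad\chi=\begin{cases}\ell\big(\sqrt\rho\,\ell(r)\big)&\text{if }(k,q)=(2,\infty),\\0&\text{otherwise,}\end{cases}$$
and define
$$\mathcal E=\min\Big\{\kappa^{1/q},\ \ \kappa^{\frac12+\frac1q}\big(r\sqrt{\log(e\kappa)}+\zeta\big)+\beta^{1-1/q}+\rho^{1/k}\beta^{\alpha}+\chi\Big\}.\tag{5}$$

**Theorem 7.** *Suppose Assumptions 4 and 5 hold and $q\neq2$. With probability at least $1-\delta$, whatever the corruption,*
$$R_k(P,\tilde h)-\inf_{h\in\mathcal H}R_k(P,h)\le C_{k,q}\,M\,\mathcal E.$$
*If $\tau=0$, the untrimmed estimator (2) satisfies the same bound multiplied by $\delta^{-1/q}$, a factor equal to $1$ for bounded losses. For $q=2$, both statements hold with the term $\beta^{1-1/q}$ multiplied by $\sqrt{\log(e+1/\beta)}$.*

**Remark 8.** Fix $\rho$ and $\delta$, and let $\tau=0$ and $r=\sqrt{d/n}$. For every $q>p$, including $q=2$, the rate is as follows.

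| Regime | Excess risk divided by $M$ |
|---|---|
| $\alpha>1/2$ | $\sqrt{d/n}$ |
| $\alpha\le1/2$ and $(k,q)\ne(2,\infty)$ | $(d\log(en/d)/n)^{\alpha}$ |
| $(k,q)=(2,\infty)$ | $\sqrt{d/n}\,\log(en/d)$ |

Zhou and Liu (2026) require $q=\infty$ and obtain $(d/n)^{1/(2p)}$ from a complexity of $\sqrt{d/n}$. Their theorem uses a global complexity, so it can remain preferable when $\mathcal R_n\ll\mathcal S_n$. However, the entropy integral with which they estimate that complexity also bounds $\mathcal S_n$, by Proposition 3. Theorem 7 therefore improves the power of $n$ in each of their examples.

**Remark 9.** Suppose the sets $\{h>u\}$, for $h\in\mathcal H$ and $u\ge0$, form a class of VC dimension at most $d$, where $1\le d\le n$. Their indicators satisfy the standard bound $W_I\le C\sqrt{d|I|}$. Integrating over levels gives Assumption 5 with $r\asymp\sqrt{d/n}$. For this choice of $r$ the term $\chi$ can be deleted, as shown in Appendix B.

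### 3.3 Lower Bounds

**Theorem 10.** *Let $k>1$, $q\in(p,\infty]$, $\rho>0$, $n\ge1$, $r\in[n^{-1/2},1]$, $\tau\in[0,1]$ and $\delta\in(0,1/8]$. There is a finite class $\mathcal H$ with the following property. For every possibly randomized learner with values in $\mathcal H$, there are a distribution satisfying Assumptions 4 and 5 with $M=1$ and a corruption strategy under which the excess risk is at least $c_{k,q}\mathcal E$ with probability greater than $\delta$.*

For $q\ne2$, the quantity $\mathcal E$ is thus the minimax rate of proper learning in the worst case over classes of complexity $r$. For $q=2$ the bounds match for each fixed $\rho$, because then $\alpha<1/2$ and the extra logarithm is absorbed.

## 4 Example Bounds

We revisit the three models of Zhou and Liu (2026). We use the contraction inequality: composing each coordinate with an $L$-Lipschitz map multiplies $W_I$ by at most $L$. We also use $\mathbb E\|\sum_{i\in I}\varepsilon_ix_i\|\le(\sum_{i\in I}\|x_i\|^2)^{1/2}$ in a Hilbert space. Values of $r$ above $1$ are replaced by $1$.

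### 4.1 Linear Classifiers

**Corollary 11.** *Consider the hinge loss of $x\mapsto\langle w,x\rangle$ with $\|w\|_2\le A$. If $\|X\|_2\le r_0$, Theorem 7 applies with $q=\infty$, $M=1+Ar_0$ and $r=n^{-1/2}$. If instead $X\in\mathbb R^d$ and $\|\langle w,X\rangle\|_q\le B$ for each such $w$, it applies with $M=1+B$ and $r=C\sqrt{d/n}$.*

*Proof.* In the first case $W_I\le Ar_0\sqrt{|I|}$. In the second, the level sets are halfspaces in the variable $yx$, so Remark 9 applies. □

### 4.2 Gaussian Kernel Regression

**Corollary 12.** *Consider the squared loss on the ball of radius $A$ in a Gaussian reproducing kernel Hilbert space, and suppose $\|Y\|_{2q}\le B$. Theorem 7 applies with $M=(A+B)^2$ and $r=2/\sqrt n$, for every input dimension and bandwidth.*

*Proof.* The predictors are bounded by $A$, which gives Assumption 4. The map $s\mapsto\min\{(y-s)^2,u\}$ is $2\sqrt u$-Lipschitz. For $u\ge M$, the class $\mathcal H\wedge u$ therefore has $W_I\le2A\sqrt{u|I|}\le2u\sqrt{|I|}$. □

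### 4.3 Networks with One Hidden Layer

**Corollary 13.** *Consider the hinge loss of $x\mapsto\sum_ju_j\langle a_j,x\rangle_+$, where $\|u\|_1\le\Lambda$, $\|a_j\|_2\le\Omega$ and $\|X\|_2\le r_0$. Theorem 7 applies with $q=\infty$, $M=1+\Lambda\Omega r_0$ and $r=2/\sqrt n$, for every dimension and width.*

*Proof.* We have $W_I\le\Lambda\,\mathbb E\sup_{\|a\|_2\le\Omega}|\sum_{i\in I}\varepsilon_i\langle a,X_i\rangle_+|\le2\Lambda\Omega r_0\sqrt{|I|}$. □

## 5 Related Work

For bounded losses, Duchi and Namkoong (2021) identified the exponent $1/\max(p,2)$, with upper bounds based on sup-norm covers. Li (2026) studies sample average approximation for general divergences. For the 0–1 loss, Zhou and Liu (2023) treated the $\chi^2$-divergence. Aigner-Horev, Rosenberg and Weiss (2026) then found the agnostic sample complexity of VC classes for all $k$ and $\rho$ up to logarithms. They use the fact that the robust 0–1 risk is a function of the error probability, which fails for real-valued losses. Remark 9 and the binary classes of Appendix C.1 determine their logarithms for proper learners, in the worst case over classes.

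Zhai et al. (2021) proposed removing the largest losses from a robust objective, and obtained population-level corruption rates for conditional value-at-risk and for $\chi^2$. Lugosi and Mendelson (2021) proved the optimality of trimming for mean estimation. Mulumudi et al. (2026) study conditional value-at-risk under moment conditions.

By Lemma 1, our problem is close to uniform estimation of $L_p$ norms. For $p=2$ and bounded classes, the bounds of Srebro, Sridharan and Tewari (2010) involve $\bar{\mathcal R}_n\log^{3/2}n$. Dai, Kosov and Murasko (2026) treat $p>2$ under a uniform convexity assumption.

Several of our tools have earlier sources. Lemma 14 combines the random extraction argument of Dudley (1978) with the Sauer–Shelah lemma, in the spirit of Mendelson and Vershynin (2003). Decompositions by magnitude appear in work on restricted isometries (Haviv and Regev 2016). Unsampled atoms are a standard source of logarithms in lower bounds for proper learning (Bousquet et al. 2020).

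## 6 Conclusion

Subsample Rademacher complexity and a moment bound determine the worst-case rate of proper Cressie–Read robust learning. A trimmed empirical minimizer attains this rate, and for bounded uncorrupted losses so does the ordinary one. We have not determined the rate of improper learners or the behavior of the constants as $k\downarrow1$. At $q=2$, a square-root logarithmic gap remains when $\rho$ tends to zero.

## Appendix A: Proof of Proposition 6

All constants in this appendix are universal. We first show that sparse level sets are nearly covered by members of a small family.

**Lemma 14.** *Let $F$ be a bounded set of vectors with at most $n$ coordinates, such that $\mathbb E\sup_{f\in F}\sum_{i\in I}\varepsilon_if_i\le T\sqrt{|I|}$ for all $I$. Let $a\in\mathbb R$, $0<\Delta\le T$ and $0<s\le n$. There is a family $\mathcal C$ of sets of size at most $s$, with*
$$|\mathcal C|\le\exp\big(C(T/\Delta)^2\log(en/s)\big),$$
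*such that each $f\in F$ with $|\{f>a\}|\le s$ satisfies $|\{f>a+\Delta\}\setminus S|\le s/16$ for some $S\in\mathcal C$.*

*Proof.* Divide $(a,a+\Delta]$ into 64 equal half-open intervals. For each such $f$, one interval contains at most $s/64$ of its coordinates. It suffices to treat the vectors assigned to one interval $(a',a'']$.

Put $A_f=\{f>a''\}$. Choose a maximal collection of these vectors, of size $N$, whose sets have pairwise symmetric differences larger than $s/16$. By maximality their sets have the required covering property. It remains to bound $N$.

Include each coordinate in a random set $I$ independently with probability $\pi=1-N^{-32/s}\le32\log N/s$. Call a chosen vector *clean* if none of its coordinates in $I$ has a value in $(a',a'']$. Each chosen vector is clean with probability at least $N^{-1/2}$. Two of them have the same trace $A_f\cap I$ with probability at most $N^{-2}$. The expected number of distinct traces of clean vectors is therefore at least $\sqrt N-1$.

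If these traces shatter $I'\subseteq I$, then $\mathbb E\sup_f\sum_{i\in I'}\varepsilon_if_i\ge|I'|\Delta/128$. Hence $|I'|\le V:=(128T/\Delta)^2$. By the Sauer–Shelah lemma there are at most $\sum_{i\le V}\binom{|I|}i$ traces. Taking expectations and writing $L=128n/s$,
$$\sqrt N-1\le\sum_{i\le V}\frac{(n\pi)^i}{i!}\le L^Ve^{n\pi/L}\le L^VN^{1/4}.$$
Thus $N^{1/4}\le2L^V$. □

For a triple $(h,x,y)$ define
$$b=(h-x)_+-(h-y)_+,\qquad U=\{h>x-(y-x)/2\},\qquad\Pi(\nu)=r\psi(\nu U)+(y-x)\zeta\sqrt{\nu U}.$$
The integral in Proposition 6 equals $(P_n-P)b$, and $\Pi$ is concave in the probability measure $\nu$.

**Step 1: Setting aside a few points.** The set $A$ of samples with $\hat{\mathcal S}_n\le2r$ has probability at least $1/2$. We use the following inequality of Talagrand (1995, Theorem 3.1.1):
$$\Pr\Big(\min_{z,z'\in A}|\{i:Z_i\notin\{z_i,z_i'\}\}|\ge s\Big)\le2^{-s}\Pr(A)^{-2}.$$
Except with probability $\delta/8$, it gives a set $I_0$, omitting at most $\log_2(32/\delta)$ indices, on which every $Z_i$ agrees with one of two samples in $A$. Splitting $I\subseteq I_0$ accordingly gives $W_I\le3r\sqrt{n|I|}$. Hence
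$$F=\{(h(Z_i)-x)_{i\in I_0}:h\in\mathcal F,\ x\in[0,1]\}$$
satisfies the hypothesis of Lemma 14 with $T=4r\sqrt n\ge4$. Fix such a sample.

**Step 2: Covering supports.** For integers $j,m,l\ge0$ put $s_l=n2^{-m}16^{-l}$ and $a_l=-2^{-j-l-2}$. Let $f\in F$ satisfy $|\{f>a_0\}|\le s_0$. We choose disjoint sets $S_0,S_1,\dots$ with $|S_l|\le s_l$, maintaining
$$|\{f>a_l\}\setminus(S_0\cup\dots\cup S_{l-1})|\le s_l.$$
At stage $l$ we apply Lemma 14 to the projection of $F$ onto the unused coordinates, with $a=a_l$, $\Delta=2^{-j-l-3}$ and $s=s_l$. We stop when $s_l<1$, at which point the chosen sets cover $\{f>0\}$. Counting all earlier choices, $S_l$ belongs to a family $\mathcal C_{j,m,l}$ that does not depend on $f$ and satisfies
$$\log|\mathcal C_{j,m,l}|\le C4^{j+l}T^2(1+m+l).$$

**Step 3: Random signs.** For $S\subseteq I_0$, let $X_{j,S}$ be the supremum of $|\sum_{i\in S}\varepsilon_ib(Z_i)|$ over triples with $y-x\le2^{-j}$. The functions $(h-x)_+$ include zero, so contraction gives $\mathbb EX_{j,S}\le4T\sqrt{|S|}$. By the bounded differences inequality, $X_{j,S}$ exceeds its mean by more than $2^{-j}\sqrt{2|S|z}$ with probability at most $e^{-z}$.

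Take $z=\log|\mathcal C_{j,m,l}|+j+m+l+\log(32/\delta)$. A union bound shows that, except with probability $\delta/8$, for all $j,m,l$ and $S\in\mathcal C_{j,m,l}$,
$$X_{j,S}\le C4^{-l}\sqrt{n2^{-m}}\Big(2^lT\sqrt{1+m+l}+2^{-j}\sqrt{\log(e/\delta)}\Big).$$

Consider a triple with $P_nU>0$, since otherwise $b$ vanishes on the sample. Choose $j,m$ with $2^{-j-1}<y-x\le2^{-j}$ and $2^{-m-1}<P_nU\le2^{-m}$. Then $\{h-x>a_0\}\subseteq U$, so Step 2 applies. Summing over $l$ bounds the sum over $I_0$ by $Cn\Pi(P_n)$. The omitted indices contribute at most
$$(y-x)\min\{\log_2(32/\delta),nP_nU\}\le Cn(y-x)\zeta\sqrt{P_nU}.$$
Thus, with probability at least $1-\delta/4$ over sample and signs, all triples satisfy $|n^{-1}\sum_i\varepsilon_ib(Z_i)|\le C\,\Pi(P_n)$.

**Step 4: Symmetrization.** Apply this also to an independent sample $Z_1',\dots,Z_n'$, with the same signs. We have $\Pi(P_n)+\Pi(P_n')\le2\Pi((P_n+P_n')/2)$, and the right side is unchanged by swapping $Z_i$ and $Z_i'$. Hence, with probability at least $1-\delta/2$,
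$$|(P_n-P_n')b|\le C_1\Pi\big((P_n+P_n')/2\big)\quad\text{for all triples.}\tag{6}$$

Suppose the first sample admits a triple with $|(P_n-P)b|>(4C_1+6)\Pi(\mu)$, and fix this triple. Over the second sample, $\Pi((P_n+P_n')/2)$ has mean at most $\Pi(\mu)$. Also $|(P_n'-P)b|$ has mean at most $(y-x)\sqrt{PU/n}\le\sqrt2\,\Pi(\mu)$. With probability at least $1/2$, neither exceeds four times its bound, and then (6) fails. Such first samples therefore have probability at most $\delta$. □

## Appendix B: Proof of Theorem 7

Rescale so that $M=1$, and write $\mathcal E'$ for the second entry of the minimum in (5), modified as stated when $q=2$. By Lemma 2(a), it suffices to bound the excess risk by $C\mathcal E'$. We may assume $\beta\le1$, and also $\sqrt\rho\,\ell(r)<1$ when $(k,q)=(2,\infty)$. Otherwise $\mathcal E'\gtrsim\kappa^{1/q}$ and we are done.

Let $\Gamma=2^N$ be the largest power of two not exceeding $\beta^{-1/q}$, and put $\bar h=\min(h,\Gamma)$. Since $\beta\ge\ell(r)^2$, we have $r^2(N+1)\lesssim\beta$. When $q=\infty$ we have $N=0$, and $2^{-mq}$ at $m=0$ means $1$. Steps 1–3 prove that
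$$\sup_{h\in\mathcal H}|R_k(P_n,\bar h)-R_k(P,\bar h)|\lesssim\mathcal E'.\tag{7}$$

**Step 1: Tail estimates.** Let $D_0=[0,1]$ and $D_m=[2^{m-1},2^m]$ for $1\le m\le N$. Write $G(u)=(P_n-P)(\bar h>u)$. Apply Proposition 6 to each class $2^{-m}(\mathcal H\wedge2^m)$ with failure probability $\delta2^{-m-2}$. With probability at least $1-\delta/2$, for all $h$, $m$ and $[x,y]\subseteq D_m$,
$$\Big|\int_x^yG\Big|\lesssim2^mr\psi(\sigma)+(y-x)(\zeta+r\sqrt m)\sqrt\sigma,\qquad\sigma=\mu\big(\bar h>x-\tfrac{y-x}2\big).\tag{8}$$
We work on this event.

For $q<\infty$ we claim that $K:=1+\mu\bar h^q$ is bounded by a constant. Put
$$\Phi=\sum_{m=1}^N2^{m(q-1)}\int_{D_m}\mathbb 1\{\bar h>u\}\,du,$$
so that $1+\Phi\asymp1+\bar h^q$. For $m\ge1$, the threshold defining $\sigma$ is at least $2^{m-2}$, so $\sigma\lesssim K2^{-mq}$. By (8),
$$|(P_n-P)\Phi|\lesssim\sqrt{K\beta}\sum_{m\le N}2^{mq/2}\lesssim\sqrt K.$$
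Since $P\Phi\lesssim1$, we obtain $K\lesssim1+\sqrt K$, which proves the claim.

For every $q$ it follows that $\|\bar h\|_{L_q(P_n)}\lesssim1$, and that $\sigma\lesssim2^{-mq}$ in (8). We record two consequences:
$$\Big|\int_x^yG\Big|\lesssim\sigma^{1/2-1/q}\big(r\sqrt{\log(e/\sigma)}+\zeta\big),\tag{9}$$
$$\Big|\int_x^yG\Big|\lesssim\min\{2^m\sqrt{\beta\sigma},\,(y-x)\sigma\}.\tag{10}$$
For (9), use $2^m\lesssim\sigma^{-1/q}$ and $m\lesssim\log(e/\sigma)$. The second bound in (10) holds because $|G|\le2\sigma$ on $[x,y]$. The first follows from (8) if $\sigma\ge r^2$, and from the second otherwise.

**Step 2: Interpolating between $P$ and $P_n$.** Fix $h$. Put $P_\theta=(1-\theta)P+\theta P_n$ and $\phi(\theta)=R_k(P_\theta,\bar h)$. The infimum in Lemma 1 is attained in $[-\Gamma/(\kappa^{1/p}-1),\Gamma]$, because the objective exceeds $\Gamma$ outside this interval. Thus $\phi$ is continuous and concave on $[0,1]$, and $\phi(1)-\phi(0)=\int_0^1\phi'$.

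Let $\theta\in(0,1)$ be a point of differentiability, and let $\eta$ be a minimizer there. The dual objective at this fixed $\eta$ majorizes $\phi$ and touches it at $\theta$, so their derivatives agree. If $P_\theta(\bar h>\eta)=0$, this derivative is zero. Otherwise
$$\phi'(\theta)=\int_0^\Gamma w(u)G(u)\,du,\qquad w(u)=\frac{\kappa^{1/p}(u-\eta)_+^{p-1}}{\|(\bar h-\eta)_+\|_{L_p(P_\theta)}^{p-1}}=:\Big(\frac{(u-\eta)_+}{\lambda}\Big)^{p-1}.$$

Stationarity in $\eta$ gives $P_\theta w(\bar h)=1$. In particular $w(0)\le1$, so $\eta\ge-\lambda$. Also $w(\bar h)$ has $L_k(P_\theta)$ norm $\kappa^{1/p}$, so it is feasible and (3) applies. Put
$$\vartheta=\min(\theta,1-\theta),\qquad\varrho=\rho/\vartheta,\qquad\sigma_j=\mu(\bar h>\eta+2^{j-1}\lambda).$$
Since $\mu\le P_\theta/\vartheta$, summing geometric series pointwise gives
$$\sum_{j\ge2}2^{jp}\sigma_j\lesssim\varrho,\qquad\sum_{j\ge2}2^{j(p-1)}\sigma_j\lesssim1/\vartheta.\tag{11}$$

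Let $I_1=(-\infty,\eta+4\lambda]$ and $I_j=[\eta+2^j\lambda,\eta+2^{j+1}\lambda]$ for $j\ge2$. Split $[0,\Gamma]$ into the *pieces* $D_m\cap I_j$, of lengths $\gamma_{m,j}$. The function $w$ is nonnegative and nondecreasing. By the second mean value theorem, the integral of $wG$ over a piece equals $w(y)\int_x^yG$ for some subinterval $[x,y]$ of that piece.

Here $w(y)\lesssim2^{j(p-1)}$, and for $j\ge2$ the corresponding $\sigma$ is at most $\sigma_j$. Because $\eta\ge-\lambda$, a nonempty piece with $j\ge2$ also satisfies
$$2^m\asymp u_j:=\max\{1,\eta,2^j\lambda\}.\tag{12}$$
So each $j\ge2$ occurs in boundedly many pieces.

**Step 3: Summing the pieces.** By (8), the pieces with $j=1$ contribute at most a constant times
$$\sum_{m\le N}2^{m(1-q/2)}\big(r\sqrt{m+1}+\zeta\big).$$
This is $\lesssim r+\zeta$ for $q>2$, and $\lesssim\beta^{1-1/q}$ for $q<2$. For $q=2$, use (10), Cauchy–Schwarz and $\sum_{m\ge1}4^m\mu(\bar h>2^{m-2})\lesssim1$ instead. They give $C\sqrt{\beta(N+1)}$, which is the stated modification.

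For the pieces with $j\ge2$ there are four cases.

*Case $\alpha<1/2$.* Choose $\nu\ge0$ with $1/p-1/2<\nu<1/q$, or $\nu=0$ if $q=\infty$. Then $a=1+2\nu-2/p$ lies in $(0,1]$. Take the geometric mean of the two bounds in (10), with weights $1-a$ and $a$. A piece then contributes at most a constant times
$$2^{j(p-1)}2^m\beta^{1/p-\nu}\Big(\frac{\gamma_{m,j}}{2^m}\Big)^a\sigma^{1/k+\nu}\lesssim\varrho^{1/k}\beta^{1/p-\nu}\,2^{m(1-q\nu)}\Big(\frac{\gamma_{m,j}}{2^m}\Big)^a.$$
For fixed $m$, all but two nonempty pieces have length $2^j\lambda$, so $\sum_j(\gamma_{m,j}/2^m)^a\lesssim1$. Summing over $m\le N$ gives $C\varrho^{1/k}\beta^\alpha$.

*Case $\alpha>1/2$.* Here $q>2$. By (11), $\sigma_j\lesssim s_j/\vartheta$, where
$$s_j=2^{-j(p-1)}\min\{1,(1+\rho)2^{-j}\}\ge2^{-jp}.$$
By (9), the total is at most a constant times
$$\vartheta^{-1/2}\sum_{j\ge2}2^{j(p-1)}s_j^{1/2-1/q}\big(r\sqrt j+\zeta\big).$$
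The coefficients $2^{j(p-1)}s_j^{1/2-1/q}$ grow geometrically while $2^j\le1+\rho$, and then decay with ratio $2^{p(1/2-\alpha)}<1$. The total is therefore $\lesssim\vartheta^{-1/2}\kappa^{1/2+1/q}(r\sqrt{\log(e\kappa)}+\zeta)$.

*Case $\alpha=1/2$ and $q<\infty$.* Here $1<p<2$, $q>2p$ and $1/q+1/k=1/2$. By (10)–(12), the total is $\lesssim\sqrt\beta\sum_jt_j$, where
$$t_j=2^{j(p-1)}u_j\min\{u_j^{-q},\varrho2^{-jp}\}^{1/2}.$$
The inequality $\min(A,B)^{1/2}\le A^{1/q}B^{1/k}$ gives $t_j\le\varrho^{1/k}$. The indices split into at most four intervals on which $\log_2t_j$ is affine in $j$. The possible slopes are $p-1$, $p/2-1$, $p-q/2$ and $p/2$, and none is zero. Hence $\sum_jt_j\lesssim\varrho^{1/k}$.

*Case $(k,q)=(2,\infty)$.* Only $m=0$ occurs, and we write $\gamma_j=\gamma_{0,j}$. Arguing as for (10), but keeping the two terms of (8) separate, piece $j$ contributes at most a constant times
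$$2^j\min\{\ell(r)\sqrt{\sigma_j},\gamma_j\sigma_j\}+2^j\gamma_j\zeta\sqrt{\sigma_j}.$$
The second terms sum to at most $C\zeta\sqrt\varrho$. Put $z=\sqrt\rho\,\ell(r)<1$. By (11), the first terms with $\gamma_j\le z\vartheta$ sum to at most $Cz$. There are at most $C\log(e/(z\vartheta))$ other pieces. By Cauchy–Schwarz their first terms sum to at most
$$C\ell(r)\sqrt{\varrho\log(e/(z\vartheta))}\lesssim\chi\sqrt{\log(e/\vartheta)/\vartheta}.$$

In every case the bound is integrable over $\theta\in(0,1)$. This proves (7).

In the setting of Remark 9, the last case improves. Apply Proposition 6 to the indicators of the level sets, with $[x,y]=[1/2,1]$ and failure probability $\delta/8$. As in (10), this gives $|G(u)|\lesssim\sqrt{\beta\,\mu(h>u)}$ for all $h$ and $u$. Piece $j$ then contributes at most $C\gamma_j\sqrt{\beta\varrho}$, and $\chi$ is not needed.

**Step 4: Trimming.** Lemma 2(b), subadditivity and Hölder's inequality give the following rule under any probability measure. If $f,g\ge0$, $\|f\|_q\le L$, and $f\le g$ outside an event of probability $C\beta$, then
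$$R_k(f)\le R_k(g)+C'L\big(\beta^{1-1/q}+\rho^{1/k}\beta^\alpha\big).\tag{13}$$

For every $h$ we have $P(h>\Gamma)\lesssim\beta$. Also $\bar h(Z_i)\le v_i(h)$ unless $i$ is corrupted or trimmed, and there are at most $7n\beta$ such indices. Applying (13) under $P$, then (7), then (13) under the uniform distribution on $[n]$, we get
$$R_k(P,h)\le\tilde R(h)+C\mathcal E'\quad\text{for all }h\in\mathcal H.\tag{14}$$

Fix $h^*$ whose risk is within $\mathcal E'$ of the infimum. Suppose first that $q<\infty$, and put $\Gamma'=(\tau+\zeta^2)^{-1/q}$. For $0\le X\le B$, the Chernoff bound gives $P_nX\le2PX+3B\zeta^2$ except with probability $\delta/8$. Apply it to $\mathbb 1\{h^*>\Gamma\}$, $\mathbb 1\{h^*>\Gamma'\}$ and $\min(h^*,\Gamma')^q$.

The first application shows that $v_i(h^*)\le\bar h^*(Z_i)$ outside $Cn\beta$ indices. The second shows that at most $t$ observed losses of $h^*$ exceed $\Gamma'$, so all of them are trimmed. The third then gives
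$$\frac1n\sum_iv_i(h^*)^q\le P_n\min(h^*,\Gamma')^q+\tau(\Gamma')^q\le6.$$
If $q=\infty$, only corrupted losses can exceed $1$, and any that do are trimmed. So $v(h^*)\le1$, and $v_i(h^*)\le\bar h^*(Z_i)$ at all uncorrupted indices.

In both cases (13) and (7) give $\tilde R(h^*)\le R_k(P,h^*)+C\mathcal E'$. Together with (14) and $\tilde R(\tilde h)\le\tilde R(h^*)$, this proves the bound for $\tilde h$. The failure probabilities sum to at most $\delta$.

For the estimator (2) with $\tau=0$, repeat the argument with $t=0$. The only change is that the norm of $v(h^*)$ is bounded by Markov's inequality, which gives $L=(8/\delta)^{1/q}$ in (13). □

## Appendix C: Proof of Theorem 10

Put $d=\lfloor nr^2\rfloor\ge nr^2/2$. It suffices to force each term of (5), capped at $\kappa^{1/q}$, and then use the class that forces the largest. Every construction has a *null point*, where all losses vanish and which carries the unassigned mass. The adversary is inactive unless stated otherwise.

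To bound complexities, fix sample points $z_i$, $i\in I$, and let $h_\varepsilon$ attain the supremum in $W_I$. By Cauchy–Schwarz,
$$W_I\le\sqrt{|I|}\,\|v\|_2,\qquad v_i=\mathbb E[\varepsilon_ih_\varepsilon(z_i)].\tag{15}$$
For an event $E$ determined by the signs,
$$\sum_i(\mathbb E\varepsilon_i\mathbb 1_E)^2\le\min\{\Pr(E),\sqrt3\Pr(E)^{3/2}\}.\tag{16}$$
The first bound is Bessel's inequality. The second follows from Hölder's inequality and $\mathbb E(\sum_ia_i\varepsilon_i)^4\le3\|a\|_2^4$.

### C.1 Losses with one nonzero value

Let $g(x)$ be the robust risk of the indicator of an event of probability $x$. By Lemma 1, $g$ is nondecreasing and concave. For $x\le1/\kappa$ and $a\in[0,1]$,
$$g(x)\gtrsim x+\rho^{1/k}x^{1/p},\qquad g(ax)\le a^{1/p}g(x).\tag{17}$$
Closely related estimates appear in Aigner-Horev, Rosenberg and Weiss (2026).

The first inequality follows from $g(x)\ge x$ and Lemma 2(c), since $\rho^{1/k}x^{1/p}\lesssim1$. For the second, the dual objective is nondecreasing on $\eta\ge0$ when $\kappa x\le1$. Hence
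$$g(x)=\inf_{u\ge0}\Big\{\kappa^{1/p}\big(u^p+x[(1+u)^p-u^p]\big)^{1/p}-u\Big\}.$$
Use $a^{1/p}u$ in the formula for $g(ax)$, and note that the square bracket increases with $u$.

**Lemma 15.** *Let $0<x\le1/\kappa$ and $0<\theta\le1/2$. The conclusion of Theorem 10 holds with $\theta x^{-1/q}g(x)$ in place of $\mathcal E$ under any one of the following conditions:*

*(a) $8n\theta^2x\le d\log B$ and $x\le1/(2B)$ for an integer $B\ge16$;*

*(b) $8n\theta^2x\le\log(1/\delta)$ and $x\le1/2$;*

*(c) $x\le\tau/2$.*

*Proof.* (a) Take $d$ rows of $B$ atoms. A hypothesis selects one atom per row, equals $x^{-1/q}$ on the selected atoms, and vanishes elsewhere. In each row, independently, one uniformly random atom has mass $(1-\theta)x/d$ and the others have mass $x/d$. Assumption 4 holds with $M=1$. Applying the first bound in (16) atom by atom gives $\|v\|_2^2\le u^2d$ for $\mathcal H\wedge u$, so Assumption 5 holds.

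Condition on the light atoms of all rows but one. Compare $P$ with the distribution in which the missing mass of this row is restored from the null point. The null point retains mass at least $1/2$, so the KL divergence is at most $(\theta x/d)^2(d/x+2)\le2\theta^2x/d$. The sample thus carries at most $\frac14\log B$ information about the light atom. By Fano's inequality, the learner selects it with probability at most $1/4+\log2/\log B\le1/2$.

Consequently the learner is wrong in at least $d/4$ rows with probability at least $1/3$. The selected set then has mass at least $x'=(1-3\theta/4)x$, while the best set has mass $(1-\theta)x\le(1-\theta/4)x'$. By (17) and concavity, the excess risk is at least
$$x^{-1/q}g(x')\big(1-(1-\theta/4)^{1/p}\big)\ge\frac{\theta}{8p}x^{-1/q}g(x).$$
Some fixed choice of light atoms achieves the same probability.

(b) Use one row with two atoms, of masses $x$ and $(1-\theta)x$ in either order. The KL divergence between the two distributions is $\theta x\log\frac1{1-\theta}\le2\theta^2x$. By the Bretagnolle–Huber inequality, under one of them the learner errs with probability at least $\frac14e^{-2n\theta^2x}\ge\frac14\delta^{1/4}>\delta$. The excess risk is bounded below as in (a).

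(c) Use the same two hypotheses, with masses $x$ and $0$ in either order. With probability at least $1/2$ there are at most $\tau n$ non-null observations, and the adversary replaces all of them by the null point. Under one of the two distributions, the learner therefore has excess risk $x^{-1/q}g(x)$ with probability at least $1/4$. □

For $x\le1/\kappa$ with $x\asymp1/\kappa$, (17) gives $x^{-1/q}g(x)\gtrsim\kappa^{1/q}$. Apply (a) with $B=\lceil16\kappa\rceil$ and $x=1/(2B)$, and (b) with $x=1/(2\kappa)$, taking the largest allowed $\theta$ each time. This forces
$$\kappa^{1/q}\min\big\{1,\sqrt\kappa\,\big(r\sqrt{\log(e\kappa)}+\zeta\big)\big\}.$$

Next let $y\ge\beta/3$ be the largest of $\ell(r)^2$, $\zeta^2$ and $\tau$. Put $x=\min\{y,1/\kappa\}/34$ and $\theta=1/2$. In the three respective cases, condition (a) with $B=\lceil16/r\rceil$, condition (b), or condition (c) holds. For (a) we use $\ell(r)^2\le r$. By (17), this forces
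$$\min\{\kappa^{1/q},\ \beta^{1-1/q}+\rho^{1/k}\beta^\alpha\}.$$

### C.2 The term $\chi$

Let $(k,q)=(2,\infty)$ and $y=\sqrt\rho\,\ell(r)$. We may assume that $r$ is below a small universal constant and that $y\le1/16$, since otherwise C.1 forces constant excess risk. We may also assume $y\ge r^2$, since otherwise $\chi\le\sqrt y\le r$. Put
$$b=\lfloor\tfrac14\log_2(1/r)\rfloor,\qquad B=2^b,\qquad J=\min\{b,\lfloor\tfrac14\log_2(1/y)\rfloor\}\asymp\log(e/y).$$
We build a class with $J$ loss levels. Each level forces the same error, yet together they have the complexity of a single level.

**The class.** Level $j\in[J]$ has height $\gamma_j=2^{-J-j}$ and $d_j=d/\gamma_j^2$ rows. Each row consists of $K\le2^{2b}$ blocks of $B$ atoms. Hypotheses are indexed by $\xi=(\xi_1,\dots,\xi_J)$ with $\xi_j\in[B]^{d_j}$. An *address* $A_j(\xi_{<j})\in[K]^{d_j}$ selects one block in each row of level $j$, and $\xi_j$ selects one atom in each of these blocks. The function $h_\xi$ equals $\gamma_j$ on the atoms selected at level $j$, and zero on unselected atoms.

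We choose the addresses so that, for $0\le l<j$,
$$\xi_{\le j-l}\ne\xi'_{\le j-l}\ \Longrightarrow\ A_j(\xi_{<j})\text{ and }A_j(\xi'_{<j})\text{ agree in at most }e_ld_j\text{ rows},\tag{18}$$
where $e_l=2\max\{2^{-l},J^{-2}\}$. The case $l=0$ is trivial. For the others we use the Gilbert–Varshamov argument.

Let $L=\lceil2\log_2J\rceil$ and $K_l=2^{l+1+\lceil b2^{-l}\rceil}$ for $1\le l\le L$. For $l<j$, there are at most $2^{2b4^{-l}d_j}$ prefixes of length $j-l$. The fraction of words in $[K_l]^{d_j}$ that agree with a given word in at least $a=2^{1-l}d_j$ places is at most
$$\binom{d_j}{a}K_l^{-a}\le(e2^{l-1}/K_l)^a\le2^{-2b4^{-l}d_j}.$$
Greedy selection therefore assigns to these prefixes words that pairwise agree in fewer than $a$ places.

Let the address of a row be the tuple of its symbols over $l\le L$, with a constant symbol when $l\ge j$. This gives (18) for $l\le L$, and the component $l=L$ gives it for larger $l$. Finally, $K=\prod_lK_l$ satisfies $\log_2K\le b+L(L+5)/2\le2b$ for large $b$.

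**Its complexity.** We show that $\|v\|_2^2\le Cd$ in (15). Let $\xi$ be the random maximizer. Call a prefix *heavy* if $\xi$ begins with it with probability at least $4^{-J}$. Let $\nu$ be the first $j$ for which $\xi_{\le j}$ is not heavy, with $\nu=J+1$ if there is none. Split the coordinates of $v$ at level $j$ as $v_j'+v_j''$, by restricting the expectation to $\{\nu>j\}$ and to $\{\nu\le j\}$.

The prefix $\xi_{\le j}$ determines $h_\xi$ at level $j$. Summing over heavy prefixes of length $j$ and using (16),
$$\|v_j'\|_2\le\gamma_j\sum_{\text{heavy}}\sqrt{\Pr(\text{prefix})}\le\gamma_j2^J=2^{-j}.$$

For an atom $z$ at level $j$, let $\pi_z=\Pr(\nu\le j,\ h_\xi(z)>0)$. Then $\gamma_j^2\sum_z\pi_z\le d$. Let $(\xi',\nu')$ be an independent copy of $(\xi,\nu)$. The event $\{\nu\le j,\ \xi'_{\le\nu}=\xi_{\le\nu}\}$ has probability at most $4^{-J}$, as does the event with the roles exchanged. Outside these two events, if $\nu,\nu'\le j$, then by (18) the two hypotheses share at most $d_j\sqrt{e_{j-\nu}e_{j-\nu'}}$ atoms at level $j$. Hence
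$$\gamma_j^2\sum_z\pi_z^2\le d\,(2\cdot4^{-J}+E_j^2),\qquad E_j=\mathbb E\big[\mathbb 1\{\nu\le j\}\sqrt{e_{j-\nu}}\big].$$
The second bound in (16) and Cauchy–Schwarz give
$$\|v_j''\|_2^2\le\sqrt3\,\gamma_j^2\sum_z\pi_z^{3/2}\le Cd\,(2^{-J}+E_j).$$
Since $\sum_jE_j\le\sum_{l=0}^{J-1}\sqrt{e_l}\le C$, we obtain $\|v\|_2^2\le Cd$. After dividing all losses by a universal constant, Assumptions 4 and 5 hold for every distribution. This changes risks by the same constant, so we continue with the undivided class.

**The distributions.** In every block, independently, choose a uniformly random atom to be a *hole* of mass zero. Give all other atoms mass $m_0=b/(4n)$. There are at most $2d\,2^{7b}$ atoms and $2^{8b}\le r^{-2}\le n/d$, so their total mass is at most $1/2$. Selecting holes level by level produces a hypothesis of risk zero.

Call a row *good* if each of its blocks contains an unsampled atom besides the hole. Multinomial counts are negatively associated (Dubhashi and Ranjan 1998), so the probability that given atoms are all sampled is at most the product of their individual probabilities. Since $(1-m_0)^n\ge e^{-b/2}$, a row fails to be good with probability at most
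$$K\exp\big(-(B-1)e^{-b/2}\big)\le1/2$$
for large $b$.

Given the sample, each hole is uniform among the unsampled atoms of its block. In a good row, the atom selected by the learner therefore has positive mass with conditional probability at least $1/2$. The output $h$ thus satisfies $\mathbb E\|h\|_2^2\ge Jdm_0/4$, while $\|h\|_2^2\le Jdm_0$ always. Hence $\|h\|_2^2\ge Jdm_0/8$ with probability at least $1/7>\delta$, and the same holds for some fixed choice of holes.

On this event,
$$\sqrt\rho\,\|h\|_2\gtrsim\sqrt\rho\,r\sqrt{bJ}\asymp\ell(y).$$
Every nonzero value of $h$ is at least $4^{-J}\ge\sqrt y\ge\ell(y)$. Lemma 2(c) gives $R_2(P,h)\gtrsim\ell(y)=\chi$, which completes the proof. □
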